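# A Short Proof of the Linear Convergence Rate of Douglas-Rachford Splitting and ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—Giselsson and Boyd established the sharp linear convergence rate of generalized Douglas-Rachford splitting when one of the two functions is smooth and strongly convex. In this paper, we prove their theorem directly from the definitions, in any real Hilbert space and for all admissible parameters. We split the difference of two points into two vectors that the gradient treats like eigenvectors for the two extreme curvatures. Adding two inequalities shows that these vectors have a nonnegative inner product, and the rate follows by comparing two squared norms term by term. The proof uses no conjugate functions, no Baillon-Haddad theorem, no spectral theory, and no case distinction on the step size. We also recover the optimal parameters and the rate for ADMM.**

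## I. INTRODUCTION

Douglas-Rachford splitting is a standard method for the problem

$$
\text{minimize}\quad f(x)+g(x), \tag{1}
$$

where $f$ and $g$ are proper, closed, and convex. Applied to a dual problem, it becomes the alternating direction method of multipliers (ADMM) [5], [4]. Lions and Mercier [10] gave a linear rate under strong monotonicity and Lipschitz assumptions, and sharp rates for a class of quadratic programs were found in [6]. For any $\sigma$-strongly convex and $\beta$-smooth $f$, Giselsson and Boyd [7, Theorem 1] showed that the method with step size $\gamma>0$ and relaxation $\alpha\in(0,1]$ converges with rate $1-\alpha(1-\delta)$, where

$$
\delta:=\max\left(\frac{\gamma\beta-1}{\gamma\beta+1},\ \frac{1-\gamma\sigma}{1+\gamma\sigma}\right). \tag{2}
$$

Their journal version [8] extends the result to $0<\alpha<2/(1+\delta)$ and shows that it is tight.

In this paper, we give a simpler proof of the theorem, including this extension. The difficulty is to show that the reflected proximal operator of $f$ is $\delta$-contractive. The earlier proofs known to us obtain this from the duality between smoothness and strong convexity, or from a cocoercivity inequality. Here, one linear change of variables does the work. It is introduced in Proposition 1 and applied in Proposition 3. The only outside facts needed for the theorem are the existence and optimality condition of the proximal point, and Banach's fixed-point theorem. Section IV-A compares the proof with earlier ones and identifies the ingredients that are classical.

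### A. Notation

The spaces $\mathcal H$ and $\mathcal K$ are nonzero real Hilbert spaces, and $\mathrm{Id}$ is the identity. We write $\Gamma_0(\mathcal H)$ for the proper, closed, and convex functions $\mathcal H\to\mathbb R\cup\{\infty\}$, and $\partial h$ for the subdifferential of $h$. A mapping with Lipschitz constant $L$ is called nonexpansive if $L=1$, and $L$-contractive if $L<1$.

## II. FUNCTION PROPERTIES

In this section, we state the assumption on $f$ and derive the one consequence of it that we need.

**Definition 1 (Strong convexity and smoothness):** Let $0<\sigma\le\beta$. A function $f:\mathcal H\to\mathbb R$ is $\sigma$-strongly convex and $\beta$-smooth if it is differentiable and, for all $x,w\in\mathcal H$,

$$
\tfrac{\sigma}{2}\|w\|^2\le f(x+w)-f(x)-\langle\nabla f(x),w\rangle\le\tfrac{\beta}{2}\|w\|^2. \tag{3}
$$

The two inequalities are the definitions used in [7].

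**Proposition 1:** Let $f$ satisfy (3), let $x,y\in\mathcal H$, and set $\Delta:=\nabla f(x)-\nabla f(y)$. Then there are $u,v\in\mathcal H$ with

$$
x-y=u+v,\qquad \Delta=\beta u+\sigma v,\qquad \langle u,v\rangle\ge0. \tag{4}
$$

*Proof.* If $\sigma=\beta$, then (3) says that $f$ is quadratic with $\nabla f=\nabla f(0)+\sigma\mathrm{Id}$, and we take $u=x-y$, $v=0$.

If $\sigma<\beta$, the two linear equations in (4) determine $u$ and $v$. Use (3) to bound $f$ from below and above at the point $x-v=y+u$, and then at the point $y+v=x-u$:

$$
\begin{aligned}
f(x)-\langle\nabla f(x),v\rangle+\tfrac\sigma2\|v\|^2&\le f(y)+\langle\nabla f(y),u\rangle+\tfrac\beta2\|u\|^2,\\
f(y)+\langle\nabla f(y),v\rangle+\tfrac\sigma2\|v\|^2&\le f(x)-\langle\nabla f(x),u\rangle+\tfrac\beta2\|u\|^2.
\end{aligned}
$$

Their sum is $\langle\Delta-\beta u,u\rangle\le\langle\Delta-\sigma v,v\rangle$, that is, $\sigma\langle u,v\rangle\le\beta\langle u,v\rangle$. Hence $\langle u,v\rangle\ge0$. $\square$

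For a quadratic whose Hessian has only the eigenvalues $\beta$ and $\sigma$, the vectors $u$ and $v$ are the components of $x-y$ in the two eigenspaces, and they are orthogonal. For general $f$, orthogonality weakens to $\langle u,v\rangle\ge0$. The next section shows that this is enough.

## III. PROXIMAL OPERATORS

In this section, we define the operators that make up the algorithm and bound their Lipschitz constants.

**Definition 2 (Proximal and reflected proximal operators):** For $h\in\Gamma_0(\mathcal H)$ and $\gamma>0$, let

$$
\mathrm{prox}_{\gamma h}(z):=\operatorname*{argmin}_x\left\{\gamma h(x)+\tfrac12\|x-z\|^2\right\},\qquad R_{\gamma h}:=2\,\mathrm{prox}_{\gamma h}-\mathrm{Id}.
$$

The minimizer $x$ exists, is unique, and satisfies $z-x\in\gamma\partial h(x)$, see [2, Chapter 12]. Thus

$$
z=x+\gamma s,\qquad R_{\gamma h}z=x-\gamma s\qquad\text{for some } s\in\partial h(x), \tag{5}
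$$

with $s=\nabla h(x)$ if $h$ is differentiable. The first bound is standard, and its proof is included for completeness.

**Proposition 2:** If $g\in\Gamma_0(\mathcal H)$ and $\gamma>0$, then $R_{\gamma g}$ is nonexpansive.

*Proof.* Write $z=x+\gamma s$ and $z'=y+\gamma s'$ as in (5). Adding the subgradient inequalities at $x$ and $y$ gives $\langle s-s',x-y\rangle\ge0$. Therefore

$$
\|z-z'\|^2-\|R_{\gamma g}z-R_{\gamma g}z'\|^2=4\gamma\langle s-s',x-y\rangle\ge0.\qquad\square
$$

**Proposition 3:** If $f$ satisfies (3) and $\gamma>0$, then $R_{\gamma f}$ is $\delta$-contractive.

*Proof.* Let $a:=\frac{1-\gamma\beta}{1+\gamma\beta}$ and $b:=\frac{1-\gamma\sigma}{1+\gamma\sigma}$. Since $-1<a\le b<1$, we have $\delta=\max(-a,b)=\max(|a|,|b|)<1$.

Given $z,z'$, apply Proposition 1 to $x=\mathrm{prox}_{\gamma f}(z)$ and $y=\mathrm{prox}_{\gamma f}(z')$. Set $p:=(1+\gamma\beta)u$ and $q:=(1+\gamma\sigma)v$. By (4) and (5),

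$$
z-z'=p+q,\qquad R_{\gamma f}z-R_{\gamma f}z'=ap+bq,\qquad\langle p,q\rangle\ge0.
$$

Each of $a^2$, $ab$, and $b^2$ is at most $\delta^2$, so

$$
\|ap+bq\|^2=a^2\|p\|^2+2ab\langle p,q\rangle+b^2\|q\|^2\le\delta^2\|p+q\|^2. \tag{6}
$$

This proves the claim. $\square$

## IV. GENERALIZED DOUGLAS-RACHFORD SPLITTING

Let $S$ denote either $R_{\gamma f}R_{\gamma g}$ or $R_{\gamma g}R_{\gamma f}$. Starting from any $z^0\in\mathcal H$, the generalized Douglas-Rachford algorithm computes

$$
z^{k+1}=(1-\alpha)z^k+\alpha Sz^k. \tag{7}
$$

The choices $\alpha=\frac12$ and $\alpha=1$ give Douglas-Rachford and Peaceman-Rachford splitting, respectively. We can now prove the main theorem.

**Theorem 1 ([7, Theorem 1], [8, Theorem 2]):** Let $f,g\in\Gamma_0(\mathcal H)$, with $f$ $\sigma$-strongly convex and $\beta$-smooth. Let $\gamma>0$ and $0<\alpha<2/(1+\delta)$, with $\delta$ as in (2). Then $S$ has a unique fixed point $\bar z$, and the iterates (7) satisfy

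$$
\|z^{k+1}-\bar z\|\le\rho\,\|z^k-\bar z\|\le\rho^{k+1}\|z^0-\bar z\|,\qquad\rho:=|1-\alpha|+\alpha\delta<1.
$$

In particular, every $\alpha\in(0,1]$ is allowed and gives $\rho=1-\alpha(1-\delta)$.

*Proof.* By Propositions 2 and 3, $S$ is $\delta$-contractive, so it has a unique fixed point $\bar z$ by Banach's theorem. The estimate follows from the triangle inequality applied to

$$
z^{k+1}-\bar z=(1-\alpha)(z^k-\bar z)+\alpha(Sz^k-S\bar z).
$$

Finally, $\rho=1-\alpha(1-\delta)<1$ if $\alpha\le1$, and $\rho=\alpha(1+\delta)-1<1$ if $\alpha>1$. $\square$

*Remark 1:* The fixed point yields the solution to (1) in the usual way. Take $S=R_{\gamma f}R_{\gamma g}$, and put $\bar x=\mathrm{prox}_{\gamma g}(\bar z)$ and $\bar w=R_{\gamma g}\bar z=2\bar x-\bar z$. Then $\mathrm{prox}_{\gamma f}(\bar w)=(\bar w+\bar z)/2=\bar x$. By (5),

$$
0=(\bar w-\bar x)+(\bar z-\bar x)\in\gamma\nabla f(\bar x)+\gamma\partial g(\bar x),
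$$

so $\bar x$ solves (1). Since $\mathrm{prox}_{\gamma g}=(\mathrm{Id}+R_{\gamma g})/2$ is nonexpansive, $\|\mathrm{prox}_{\gamma g}(z^k)-\bar x\|\le\rho^k\|z^0-\bar z\|$. For the other order, exchange $f$ and $g$.

Next, we recover the parameter choice of [7, Proposition 16].

**Proposition 4:** The rate $\rho$ is minimized by $\alpha=1$ and $\gamma=1/\sqrt{\sigma\beta}$, and its minimum is $\frac{\sqrt{\beta/\sigma}-1}{\sqrt{\beta/\sigma}+1}$.

*Proof.* We have $\rho-\delta=|1-\alpha|-(1-\alpha)\delta\ge0$, with equality at $\alpha=1$. The first entry of the maximum in (2) increases with $\gamma$ and the second decreases. The maximum is therefore smallest where they agree, namely at $\gamma^2\sigma\beta=1$. Substitution gives the stated value. $\square$

### A. Comparison to other proofs

The passage from Proposition 3 to Theorem 1 is the same as in [7], [8], so we compare the proofs of Proposition 3.

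In [7], the proximal operator is identified with the gradient of the conjugate of $\gamma f+\frac12\|\cdot\|^2$. The duality between smoothness and strong convexity [2, Theorem 18.15] then gives quadratic bounds on a possibly nonconvex potential for $R_{\gamma f}$. A further proposition converts these into a Lipschitz bound. The proof in [8] uses the same conjugate and proceeds through cocoercivity of a shifted proximal operator. None of these steps is needed above.

The shortest earlier route that we know starts from the inequality

$$
(\sigma+\beta)\langle\Delta,x-y\rangle\ge\sigma\beta\|x-y\|^2+\|\Delta\|^2, \tag{8}
$$

see [13, Theorem 2.1.12]. Written out from the definitions, this route has four steps:

1. Prove that the gradient of a smooth convex function is cocoercive, which is the Baillon-Haddad theorem [1].
2. Apply this to $f-\frac\sigma2\|\cdot\|^2$, then expand and regroup to get (8).
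3. Replace $\sigma$ and $\beta$ in (8) by the endpoints of a larger, $\delta$-dependent interval, chosen so that their product is $1/\gamma^2$. As in [11, Appendix C], this gives
$$
\langle\Delta,x-y\rangle\ge\frac{1-\delta^2}{2\gamma(1+\delta^2)}\left(\|x-y\|^2+\gamma^2\|\Delta\|^2\right).
$$
4. Rearrange this into the contraction estimate.

Proposition 1 replaces the first two steps, with a proof about as long as that of the first step alone. The single line (6) replaces the last two, so the argument is shorter even if (8) is taken for granted. It needs no auxiliary function and no algebraic identity in $\delta$, and it shows why $\delta$ is the larger of two endpoint values.

There are other ways to finish once cocoercivity is available. One can view (8) as a disk and transform it with the scaled relative graph calculus of [14]. One can also construct a self-adjoint operator that maps $x-y$ to $\Delta$, as in [17, Lemma B.1], and apply the spectral theorem. Both add machinery to step 1. The short matrix identities in [12, Proposition 2.1] concern wider classes of monotone operators and in general give larger factors.

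Several of our ingredients are known. For $\sigma<\beta$,

$$
(\beta-\sigma)^2\langle u,v\rangle=\langle\Delta-\sigma(x-y),\ \beta(x-y)-\Delta\rangle.
$$

Hence the inequality in (4) is equivalent to (8), and it is the sector form of (8) used in [9]. Turning a sector condition into a positivity condition by a linear substitution is the loop transformation of control theory [16]. Comparing upper and lower quadratic bounds at an auxiliary point is a standard device [3, Appendix A], and such bounds are added over a parallelogram in [15, Lemma 2.1]. Our contribution is to use $u$ and $v$ as the variables throughout. They supply the auxiliary points without any minimization, and they reduce the contraction estimate to the termwise comparison (6).

## V. ADMM

In this section, we deduce the ADMM rate of [7, Corollary 2]. Consider minimizing $f(x)+g(Ax)$, where $f$ satisfies (3), $g\in\Gamma_0(\mathcal K)$, and $A:\mathcal H\to\mathcal K$ is bounded, linear, and surjective. By the open mapping theorem, there is $\theta>0$ with $\|A^*\nu\|\ge\theta\|\nu\|$ for all $\nu\in\mathcal K$. Relaxed ADMM is the iteration (7) applied to the dual problem [5], [4]

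$$
\text{minimize}\quad d(\mu)+g^*(\mu),\qquad d(\mu):=\sup_x\{-\langle\mu,Ax\rangle-f(x)\}, \tag{9}
$$

where $g^*\in\Gamma_0(\mathcal K)$ is the conjugate of $g$. The constants for $d$ found in [7, Proposition 18] also follow directly from (3).

**Proposition 5:** The function $d$ is $\hat\sigma$-strongly convex and $\hat\beta$-smooth, with $\hat\sigma=\theta^2/\beta$ and $\hat\beta=\|A\|^2/\sigma$.

*Proof.* Fix $\mu$. The closed and strongly convex function $f+\langle A^*\mu,\cdot\rangle$ has a minimizer $x$, and $\nabla f(x)=-A^*\mu$. Writing the variable in the supremum as $x+w$ gives

$$
d(\mu+\nu)-d(\mu)+\langle Ax,\nu\rangle=\sup_w\big\{-\langle A^*\nu,w\rangle-\big[f(x+w)-f(x)-\langle\nabla f(x),w\rangle\big]\big\}.
$$

By (3), the right-hand side lies between $\|A^*\nu\|^2/(2\beta)$ and $\|A^*\nu\|^2/(2\sigma)$, and hence between $\frac{\hat\sigma}{2}\|\nu\|^2$ and $\frac{\hat\beta}{2}\|\nu\|^2$. So $d$ is differentiable with $\nabla d(\mu)=-Ax$, and it satisfies (3) with the stated constants. $\square$

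**Corollary 1:** Theorem 1 holds for (9) with $(\hat\sigma,\hat\beta)$ in place of $(\sigma,\beta)$. The bound is minimized by $\alpha=1$ and $\gamma=\sqrt{\sigma\beta}/(\theta\|A\|)$. The resulting rate is $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, where $\kappa=\|A\|^2\beta/(\theta^2\sigma)$.

*Proof.* Combine Proposition 5 with Theorem 1 and Proposition 4. $\square$

## VI. CONCLUSIONS

We have derived the linear convergence theorem of Giselsson and Boyd, in its full generality, from the two quadratic bounds that define strong convexity and smoothness. The argument consists of the splitting (4) and the comparison (6). The optimal parameters and the ADMM rate follow as short consequences.
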